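# Weight Sharing Is Worth a Factor of Three in Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional networks are a standard model of the visual system, but they use the same weights at every position. One remedy is a sleep phase that averages weights across the visual field, which requires communication over long distances. Could a better local learning rule, given enough data, do without it? Here we show that the answer depends on the number of neurons, and we find the exact worst-case threshold.

On a $D$-dimensional sheet, a locally connected network that is $D+1$ times wider can match any convolutional network while communicating across only a few receptive fields. This holds at any depth, for any translation-invariant task with a per-pixel loss. With fewer neurons, there is a task on which every local rule that treats its input channels alike leaves defects, even with unlimited data and computation. At $q\le D$ times the width, the best error for communication range $t$ is $\Theta(t^{-q})$.

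The same factor governs the opposite comparison. The best locally connected network for a translation-invariant task can be aperiodic. Periodic weight sharing always matches it with $D+1$ times the width, and there is a task on which no period does so with less. For a two-dimensional cortex, the worst-case benefit and cost of weight sharing are thus both a factor of three.

## 1 Introduction

Convolutional networks predict neural responses along the ventral stream [1]. Yet they apply identical weights at every position, and a synapse has no access to the strength of a distant one. Locally connected networks drop this constraint, and they do worse on hard tasks [2]. Pogodin, Mehta, Lillicrap and Latham [3] recovered most of the lost performance by letting lateral connections average the weights during a sleep phase. Their scheme ties together all neurons whose positions agree modulo the kernel size. It therefore needs signals that span the whole layer, and it produces a periodic network rather than a convolutional one.

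This leaves two questions. First, is layer-wide communication necessary? Translation-invariant data poses the same problem at every position, so one might expect a good local rule to catch up once data is plentiful. Experiments with augmentation [3] can't settle this, since they test one rule at a time. Second, is a convolutional or periodic network the right thing to aim for? The brain pays for neurons and synapses, and tying them together might waste some.

Here we answer both questions with matching upper and lower bounds. For the first, we allow each site to run an arbitrary computation on everything that happens within distance $t$. We construct a classification task that a convolutional network with $m$ neurons per site solves perfectly. On a two-dimensional sheet, the best possible error is as follows (Theorem 2).

| Neurons per site | Convolutional network | Best local rule of range $t$ |
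|---|---|---|
| $m\le M<2m$ | $0$ | $\Theta(1/t)$ |
| $2m\le M<3m$ | $0$ | $\Theta(1/t^2)$ |
| $M\ge 3m$ | $0$ | $0$, with $t$ a few receptive fields |

The task has several equally good solutions, and neighboring sites must use the same one. Distant regions choose independently, and a topological argument shows that their choices can't always be reconciled. The last row is universal: three times the width suffices for every task and depth (Theorem 1).

For the second question, we find the exact worst-case cost in width of sharing weights with period $p$, for every $p$ (Theorems 1 and 3). For true convolutions it is the area of the receptive field. For long periods it falls to three, and no further.

These results give layer-wide weight sharing a role beyond pooling data: it makes detectors at different positions consistent. They also show how many neurons a network needs in order to do without it.

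## 2 Related work

Most theory of weight sharing concerns samples and speed. Malach and Shalev-Shwartz [4] separated convolutional from fully connected networks, and left the comparison with locally connected ones open. Later work showed that sharing can save a factor of about the number of positions in sample size [5, 6]. Mori and Weber [7] found a model in which a locally connected student follows the convolutional trajectory, slowed down by exactly that factor. Sharing can also help gradient methods on particular targets [8]. Our lower bound holds with unlimited data and arbitrary local computation, and it is matched by an upper bound for all tasks. As in [5, 6, 9, 10], we assume that the learner has a symmetry.

Periodic sharing was used in tiled convolutional networks [11]. Under identifiability assumptions, a network that computes an equivariant function can be taken to have equivariant layers [12, 13]. On the other hand, imposing equivariant layers can cost capacity [14, 15]. We are not aware of earlier sharp bounds on the cost of periodic sharing in local networks. Reading off neurons from the kinks of a ReLU network, as we do in Appendix B, is a standard idea [12].

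Our model of local learning comes from distributed computing [16]. The closest lower bound we know is that of Holroyd, Schramm and Wilson [17], who used a winding number to show that locally generated 3-colorings of the lattice need long-range information. Topological obstructions also appear in work on distributed agreement [18], rounding [19] and replicable learning [20]. The shifted grids in our upper bound are a classical construction from dimension theory [21]. The picture of independent regions trapping defects is due to Kibble [22], and has a counterpart in models of cortical pinwheels [23].

## 3 Locality and weight sharing

### 3.1 Convolutional, periodic and locally connected networks

We place neurons on the sites of $\mathbb Z^D$, and measure distance in the maximum norm. A cube of side $r$ contains $r^D$ sites. Given an image $\mathbf z^0_u=\mathbf x_u$, a locally connected network computes

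$$\mathbf z^l_u=\sigma\Big(\sum_{\delta\in K_l}\mathbf W^l_{u,\delta}\,\mathbf z^{l-1}_{u+\delta}+\mathbf b^l_u\Big),\qquad l=1,\dots,L,\tag{1}$$

where each kernel $K_l$ is a cube containing $0$. The last layer has no nonlinearity, and we call its output $\hat y_u$. The *width* is the number of neurons per site in each hidden layer.

All hidden neurons that influence $\hat y_j$ lie in the *window* $j+K$, where $K=K_2+\dots+K_L$. We let $r$ be the side of $K$, and assume that $r\ge2$.

A network is *$p$-periodic* if its parameters are unchanged by translations in $p\mathbb Z^D$. Convolutional networks have $p=1$. The sleep phase of [3] gives $p=k$ for kernel size $k$.

A *task* is a translation-invariant distribution of images and labels, together with a loss $\ell$ that takes values in $[0,1]$. The risk of a network $W$ at output $j$, and its overall risk, are

$$R_j(W)=\mathbb E\,\ell(\hat y_j,y_j),\qquad R(W)=\liminf_{n\to\infty}\frac1{(2n+1)^D}\sum_{|j|\le n}R_j(W).\tag{2}$$

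We write $R^*_{\rm LC}(m)$ for the infimum of the risk over all networks of width $m$, and $R^*_p(m)$ for the infimum over $p$-periodic ones.

### 3.2 Local learning rules

We collect everything random about training into independent, identically distributed *seeds* $\xi_u$, one per site. A seed holds the site's initial weights, its noise, and the variables from which the training images near that site are generated.

A learning rule has *range $t$* if the trained weights at each site $u$ are a measurable function of the seeds within distance $t$ of $u$. The function may depend on $u$ and on the task. We put no limit on memory, computation or the number of images. The risk of a rule is given by Eq. (2) with $R_j$ averaged over the seeds.

## 4 A wider network is always enough

The idea behind our upper bounds is to cover the sheet with overlapping patches, and to put a separate small network on each. An output can be read from any patch that contains its window, so different patches never have to agree. The price is the number of patches that overlap.

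Two quantities measure this. The first is

$$E_q(p)=D(D-1)\cdots(D-q+1)\Big(\frac{r-1}{p}\Big)^q,\tag{3}$$

which bounds the fraction of windows missed by $q$ suitably shifted grids of period $p$. Note that $E_{D+1}(p)=0$.

For the second, consider the partitions of $\mathbb Z^D$ into finite sets that are invariant under $p\mathbb Z^D$, meaning that these translations permute the parts. Let $\mu(r,p)$ be the smallest number such that, for one of these partitions, every cube of side $r$ meets at most $\mu(r,p)$ parts. We show in Appendix A that

$$\mu(r,1)=r^D,\qquad \mu(r,p)\ge D+1,\qquad \mu(r,p)=D+1\ \text{ if }\ p\ge(D+1)(r-1).\tag{4}$$

**Theorem 1.** *Fix any task, activation function, depth and kernels.*

*(a) Suppose that a convolutional network of width $m$ and expected risk $\rho$ can be computed from the seeds within distance $t_0$ of a site. Let $1\le q\le D+1$ and $p\ge q(r-1)$. Then some rule of width $qm$ and range $t_0+p$ has risk at most $\rho+E_q(p)$. In particular, width $(D+1)m$ gives risk at most $\rho$.*

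*(b) For all $m$ and $p$, we have $R^*_p\big(\mu(r,p)\,m\big)\le R^*_{\rm LC}(m)$.*

Part (a) applies to any optimizer run on the population risk, or on any number of labeled image patches. The patches of the sheet are not connected to each other, so the number of synapses grows by the same factor as the width.

## 5 Fewer neurons are not enough

### 5.1 A task that needs matched detectors

Our task asks whether the surround of a pixel is brighter than the pixel itself. A few ReLU neurons can't measure brightness exactly. They can still compare it exactly, provided that neighboring sites make the same errors.

The task has three parameters: a number of colors $P$, an odd integer $m\ge3$, and a twist $\theta\in\mathbb R^D$. Pixels are vectors in $\mathbb C^P\cong\mathbb R^{2P}$, with one complex coordinate per color. Let $\Gamma$ be the group that multiplies each coordinate by its own $m$-th root of unity.

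**Images.** Mark each site independently with probability $(6r+1)^{-D}$. A marked site with no other mark within distance $3r$ is an *anchor*. Each anchor $j$ draws the following, independently and uniformly: an offset $\delta\in K\setminus\{0\}$, elements $\gamma,\gamma'\in\Gamma$, a vector $\mathbf s$ in the unit ball, and a ratio $\lambda\in[\frac12,\frac32]$. It then lights two pixels,

$$\mathbf x_j=\gamma\,\mathbf s,\qquad \mathbf x_{j+\delta}=\lambda\,e^{\mathrm i\theta\cdot\delta}\,\gamma'\,\mathbf s.\tag{5}$$

All other pixels are zero. No window contains pixels lit by two different anchors.

**Labels.** Every site $j$ has a label: $y_j=1$ if $\sum_{\delta\in K\setminus\{0\}}|\mathbf x_{j+\delta}|>|\mathbf x_j|$, and $y_j=0$ otherwise. The network predicts $1$ when $\hat y_j>0$, and the loss is the classification error.

**Networks.** We use one hidden layer of $M$ ReLU neurons per site, with $K_1=\{0\}$ and $K_2=K$:

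$$\hat y_j=b_j+\sum_{\delta\in K}\sum_{a=1}^M b_{j,\delta,a}\,\sigma\big(\langle\mathbf w_{j+\delta,a},\mathbf x_{j+\delta}\rangle+\beta_{j+\delta,a}\big).\tag{6}$$

Here $\langle\cdot,\cdot\rangle$ is the real inner product, and the weights are unrestricted. Appendix E extends Theorem 2 to overlapping receptive fields in the first layer.

Each color $c$ gives a perfect network of width $m$. For $z\in\mathbb C$, let

$$h(z)=\sum_{a=1}^m\sigma\big(\mathrm{Re}(e^{-2\pi\mathrm i a/m}z)\big).$$

This function is positively homogeneous, positive away from $0$, and invariant under $m$-th roots of unity. Now set

$$h_u=h(e^{-\mathrm i\theta\cdot u}x_{u,c}),\qquad \hat y_j=\sum_{\delta\in K\setminus\{0\}}h_{j+\delta}-h_j.\tag{7}$$

For the two pixels in Eq. (5), we have $h_{j+\delta}=\lambda h_j$, and $h_j>0$ almost surely. So within any window $h_u$ is a fixed positive multiple of $|\mathbf x_u|$, and every prediction is correct. When $\theta=0$, this network is convolutional.

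### 5.2 Every local rule leaves defects

Let $\tau$ shift the $P$ colors cyclically. The task is invariant under $\tau$. We call a rule *color-blind* if $\mathbb Z_P$ acts on each seed, preserving its distribution, with the following property: almost surely, applying $g\in\mathbb Z_P$ to all seeds replaces each trained first-layer weight vector $\mathbf w$ by $\tau^g\mathbf w$.

The usual rules are local and color-blind. Examples are gradient descent, SGD and Adam, run on any per-pixel surrogate loss from i.i.d. initial weights. For these the action shifts the colors of the initial weights and of the images, and $T$ steps have range at most $(T+4)r$. Plasticity rules that treat a neuron's synapses alike are color-blind too. Each use of a lateral connection adds at most its length to the range. Likewise, showing translated copies of an image adds the size of the translations. Shared randomness that doesn't involve color, such as the order of the batches, is harmless because we can condition on it.

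Color-blindness also follows if there is no sheet-wide naming of the input channels. Suppose that the channels at each site are wired with an independent, uniform, unknown cyclic shift. Then *every* rule that sees only its inputs, the labels and its own noise is color-blind. Indeed, shifting the colors of the images and shifting the wiring back changes nothing that the rule can see.

**Theorem 2.** *Let $P>D$ be prime, let $m\ge\max(3,D+1)$ be odd, and let $\theta=0$. There are constants $\varepsilon,\kappa>0$, depending only on $D,r,P$ and $m$, such that the following hold.*

*(a) Some convolutional network of width $m$ has zero risk.*

*(b) Let $1\le q\le D$ and $M<(q+1)m$. For every color-blind rule of width $M$ and range $t\ge1$, the expected fraction of outputs with $R_j\ge\varepsilon$ is at least $\kappa\,t^{-q}$. The rule's risk is therefore at least $\varepsilon\kappa\,t^{-q}$.*

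*(c) Let $1\le q\le D+1$ and $t\ge q(r-1)$. Some color-blind rule of width $qm$ and range $t$ has risk at most $E_q(t)$. This is $O(t^{-q})$ for $q\le D$, and zero for $q=D+1$.*

For $D=2$, we can take three colors and $m=3$. A convolutional network then needs three neurons per site, and a local rule needs nine. Since $\varepsilon$ doesn't depend on $t$, more communication makes the defects rarer, but it doesn't make them vanishingly mild.

The proof is in Appendices B and C, and has two steps. First, an accurate output needs a color to which every site in its window devotes $m$ neurons. A site can afford this for at most $q$ colors. Second, suppose that such a color existed in every window. By recoloring the seeds separately in $q+1$ regions, we could then build a map that is forbidden by a theorem of Borsuk–Ulam type.

One layer-wide average is enough to remove the obstruction.

**Corollary.** *Consider the task of Theorem 2 on a large torus whose side is a multiple of $p$. Start from i.i.d. Gaussian weights, and average them once within each of the $p^D$ classes of sites modulo $p$. After that, a color-blind rule of range $p$ and width $m$ reaches zero risk.*

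*Proof.* Each site sums $|w_{u,1,c}|^2$ over a nearby cube of side $p$, and picks the color $c$ with the largest sum. The averaged weights are $p$-periodic, so all sites compute the same sums. Almost surely there are no ties. Each site then installs the weights of Eq. (7) for that color. ∎

The averaging step is the idealized sleep phase of [3]. Here its only job is to make one choice for the whole sheet.

### 5.3 The best network can be aperiodic

We now turn on the twist. The data is still translation-invariant, but the filters in Eq. (7) rotate from site to site. If the rotation is irrational, no periodic network can follow it without extra neurons.

**Theorem 3.** *Let $P=1$, let $m\ge3$ be odd, and suppose that $\theta\cdot v\notin\pi\mathbb Q$ for all nonzero $v\in\mathbb Z^D$. Then a locally connected network of width $m$ has zero risk, while for every period $p$,*

$$R^*_p(M)=0\quad\Longleftrightarrow\quad M\ge\mu(r,p)\,m.\tag{8}$$

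The proof is in Appendix D. It shows that one task makes Theorem 1(b) tight for all periods at once. By Eq. (4), a convolutional network needs exactly $r^Dm$ neurons per site, and the best period needs exactly $(D+1)m$.

In particular, at width $m$ no optimal network is periodic, even after reordering the neurons at each site. So unlimited translation-invariant data and perfect optimization need not produce convolutional weights.

## 6 Discussion

We compared networks with and without weight sharing in both directions, and found the same exchange rate. On a two-dimensional sheet, three times the width replaces layer-wide sharing. Three times the width also pays for everything that periodic sharing, with a suitable period, rules out. Neither factor can be lowered in general.

Our results have several limitations. First, the lower bounds use constructed tasks and one hidden layer, and the constant $\varepsilon$ comes from a compactness argument. We don't claim that natural images reach the worst case. Second, the factor of three is the price of an exact match. A small excess risk can instead be bought with range, at the rates given in Theorems 1(a) and 2. Third, we treat data as unlimited. Independent patches don't pool their examples, so the statistical benefit of sharing [5–7] remains. Fourth, Theorem 2(a) and the Corollary say what a network with shared weights can achieve, not that gradient descent achieves it. Finally, we assume per-pixel losses. Global pooling and normalization across positions are themselves long-range channels, so our bounds don't apply directly to the ImageNet experiments in [3].

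The results also suggest how weights should be shared. Theorem 1(b) gives its best guarantee when the period is a few times the window of the whole network, which is much longer than a single kernel in a deep network. This resembles the hypercolumns of visual cortex, whose spacing is comparable to the distance over which receptive fields move to new territory [24]. In Theorem 2, the exponents are those of domain walls and of point defects such as pinwheels. Whether cortical maps arise for these reasons is an empirical question that we leave open.

# Appendices

## A Upper bounds

### A.1 Copies and shifted grids

Let $W$ be a network of width $m$, and let $Q$ be a finite set of outputs. A *copy of $W$ for $Q$* consists of the hidden neurons of $W$ at the sites $Q+K$. It keeps their connections from the input, to each other, and to the outputs in $Q$. It computes the same outputs on $Q$ as $W$ does.

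Copies for disjoint sets of outputs can be placed side by side, on separate neurons. The copy for $Q$ uses site $u$ only if $Q$ meets the cube $u-K$.

Now let $p\ge q(r-1)$. For $i=0,\dots,q-1$, let *grid $i$* be the partition of $\mathbb Z^D$ into cubes of side $p$ with corners in $i(r-1)(1,\dots,1)+p\mathbb Z^D$.

The window $j+K$ fails to lie in one cube of grid $i$ exactly when some coordinate of $j$, modulo $p$, belongs to a certain set $B_i$ of $r-1$ consecutive residues. We have $B_i=B_0+i(r-1)$, so these sets are disjoint. A window that fails for all $q$ grids must therefore use a different coordinate for each grid. By a union bound over the choices of coordinates, the fraction of such windows is at most $E_q(p)$.

Assign every other output $j$ to the first grid in which one cube contains $j+K$, and group the outputs by that grid and cube. The copy for a group lies inside its cube. Each site belongs to one cube of each grid, so it is used by at most $q$ copies.

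### A.2 Proof of Theorem 1

**Part (a).** For each cube, compute a convolutional network from the seeds within distance $t_0$ of the cube's corner. Install a copy of it for that cube's group of outputs. Give the unassigned outputs zero weights.

This rule has width $qm$ and range at most $t_0+p$. Each assigned output has expected risk $\rho$, because the seeds are i.i.d. and the task is translation-invariant. Each unassigned output has risk at most $1$. The bound follows.

**Part (b).** Fix a network $W$ of width $m$, a number $\eta>0$, and a partition that attains $\mu(r,p)$. A finite set is not preserved by any nonzero translation. So each part has at most one site in each class modulo $p$, and the parts form finitely many orbits under $p\mathbb Z^D$.

Pick one part $Q$ from each orbit. The average of $|Q|^{-1}\sum_{j\in Q}R_{j+v}(W)$ over $|v|\le n$ differs from the average in Eq. (2) by $o(1)$. Hence there is a $v$ for which this quantity is at most $R(W)+\eta$.

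Translate $W$ by $-v$, and install a copy of the result for $Q$. Repeat this copy periodically on the other parts in the orbit of $Q$. The resulting network is $p$-periodic, has width at most $\mu(r,p)\,m$, and has risk at most $R(W)+\eta$. ∎

### A.3 Proof of Eq. (4)

For $p=1$, all parts are single sites, so $\mu(r,1)=r^D$.

For $p\ge(D+1)(r-1)$, the groups of Section A.1 with $q=D+1$ form an invariant partition. A group that meets $u-K$ belongs to a cube containing $u$. So $\mu(r,p)\le D+1$.

For the lower bound we use Lebesgue's covering theorem [25]:

*If a $D$-dimensional cube is covered by finitely many closed sets, none of which meets two opposite faces, then some point lies in at least $D+1$ of the sets.*

The parts of an invariant partition have bounded diameter, since they form finitely many orbits. Replace each part $Q$ by the closed set $Q+[0,1]^D$, and apply the theorem to a large cube. The unit cubes that contain any one point come from a cube of sites of side $2$. So some cube of side $2\le r$ meets at least $D+1$ parts. ∎

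## B Accurate comparisons need matched neurons

For unit vectors, let $d(\mathbf e,\mathbf e')=\min(|\mathbf e-\mathbf e'|,|\mathbf e+\mathbf e'|)$. This is a metric on lines through the origin. The *direction* of a neuron with $\mathbf w\ne0$ is $\mathbf w/|\mathbf w|$.

**Lemma 1.** *Fix the task of Section 5.1, a width $M$, and $\eta>0$. There is an $\varepsilon>0$ with the following property. For any network of the form (6) and any output $j$ with $R_j<\varepsilon$, there is a unit vector $\mathbf e\in\mathbb C^P$ such that, for all $\delta\in K$ and $\gamma\in\Gamma$, site $j+\delta$ has a neuron whose direction is at distance less than $\eta$ from $e^{\mathrm i\theta\cdot\delta}\gamma\,\mathbf e$.*

*Proof.* By translation, we can take $j=0$. Suppose that the lemma fails. Then there is a sequence of networks, indexed by $n$, that violate the conclusion and have $R_0\to0$. We'll pass to subsequences finitely many times.

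**Reduction to pairs of functions.** Let $b$ be the output $\hat y_0$ on a blank image. Let $f_\delta$ be the contribution of site $\delta$ to $\hat y_0$, minus its value at zero input. For each index $i=(\delta,\gamma)\in K\times\Gamma$, define

$$F_{(0,\gamma)}(\mathbf s)=-b-f_0(\gamma\mathbf s),\qquad F_{(\delta,\gamma)}(\mathbf s)=f_\delta(e^{\mathrm i\theta\cdot\delta}\gamma\mathbf s)\quad(\delta\ne0).$$

Call $i$ a *center index* if $\delta=0$, and a *surround index* otherwise.

Take a center index $i=(0,\gamma)$ and a surround index $i'=(\delta,\gamma')$. With a fixed positive probability, site $0$ is an anchor that draws $(\delta,\gamma,\gamma')$. In that case

$$\hat y_0=F_{i'}(\lambda\mathbf s)-F_i(\mathbf s),$$

and the label is $1$ exactly when $\lambda>1$. So for each such pair of indices, the measure of the misclassified points $(\mathbf s,\lambda)$ tends to zero. By Fatou's lemma, we obtain:

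$(*)$ *Along no subsequence is there a nonempty open set of points $(\mathbf s,\lambda)$, each of which is misclassified for all large $n$.*

**The limiting cells.** Each $F_i^n$ is a constant plus a combination of at most $M$ ReLUs. We may assume that the same neurons have $\mathbf w=0$ for all $n$, and we absorb these into the constants. We rescale the others to have unit weight vectors. We may also assume that their weight vectors converge, and that their biases converge in $[-\infty,\infty]$.

Each ReLU of $F_i$ with a finite limiting bias has a limiting hyperplane in $\mathbf s$-space. Taken over all $i$, these hyperplanes cut the open unit ball into finitely many open convex cells.

For a cell $\Omega$, keep the ReLUs of $F^n_i$ whose limiting argument is positive on $\Omega$, and replace each by its argument. Drop the other ReLUs. This gives an affine function

$$\langle\mathbf v^n_{i,\Omega},\mathbf s\rangle+k^n_{i,\Omega}.$$

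At each $\mathbf s\in\Omega$, it equals $F^n_i(\mathbf s)$ for all large $n$.

**Gradients agree within a cell.** Fix a cell $\Omega$, a center index $i$ and a surround index $i'$. The set

$$U=\{(\mathbf s,\lambda):\ \mathbf s\in\Omega,\ \lambda\mathbf s\in\Omega,\ \tfrac12<\lambda<\tfrac32\}$$

is open and contains $\Omega\times\{1\}$. Let $\nu_n=\max(|\mathbf v^n_{i,\Omega}|,|\mathbf v^n_{i',\Omega}|)$.

Suppose that $\nu_n=0$ infinitely often. Then along a subsequence, all points of $U$ eventually receive the same prediction. This contradicts $(*)$, so we may assume that $\nu_n>0$.

Along a subsequence, $\hat y_0/\nu_n$ converges pointwise on $U$ to

$$\Psi(\mathbf s,\lambda)=\lambda\langle\mathbf v',\mathbf s\rangle-\langle\mathbf v,\mathbf s\rangle+k.$$

Here $\mathbf v$ and $\mathbf v'$ are the limits of the two gradients divided by $\nu_n$, so $\max(|\mathbf v|,|\mathbf v'|)=1$. The constant $k$ lies in $[-\infty,\infty]$.

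By $(*)$, we have $\Psi\le0$ where $\lambda<1$, and $\Psi\ge0$ where $\lambda>1$. So $k$ is finite, and $\Psi(\mathbf s,1)=0$ on $\Omega$. This gives $\mathbf v=\mathbf v'$ and $k=0$. Hence $\Psi=(\lambda-1)\langle\mathbf v,\mathbf s\rangle$, and $\langle\mathbf v,\mathbf s\rangle\ge0$ on $\Omega$.

Every center index is paired with every surround index. So each cell has a single unit vector $\mathbf v_\Omega$ such that

$$\frac{\mathbf v^n_{i,\Omega}}{|\mathbf v^n_{i,\Omega}|}\to\mathbf v_\Omega\ \text{ for all } i,\qquad \langle\mathbf v_\Omega,\mathbf s\rangle\ge0\ \text{ on }\Omega.\tag{9}$$

**Some kink is shared by all the functions.** Suppose that no hyperplane is a limiting hyperplane of every $F_i$. Take two cells $\Omega$ and $\Omega'$ that are separated by exactly one hyperplane. Some $F_i$ doesn't have this hyperplane, so the same ReLUs of $F_i$ are kept on both cells. Then $\mathbf v^n_{i,\Omega}=\mathbf v^n_{i,\Omega'}$, and Eq. (9) gives $\mathbf v_\Omega=\mathbf v_{\Omega'}$.

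Any two cells are joined by a chain of such steps, obtained by following a generic line segment. So all the $\mathbf v_\Omega$ equal one unit vector $\mathbf v$. By Eq. (9), $\langle\mathbf v,\mathbf s\rangle\ge0$ on a dense subset of the ball, which is impossible.

Hence all the $F_i$ share a limiting hyperplane. Let $\mathbf e$ be its unit normal. The map $\mathbf s\mapsto e^{\mathrm i\theta\cdot\delta}\gamma\mathbf s$ is orthogonal. So for all $\delta$ and $\gamma$, site $\delta$ has a neuron with limiting direction $\pm e^{\mathrm i\theta\cdot\delta}\gamma\mathbf e$. The conclusion of the lemma therefore holds for large $n$, which is a contradiction. ∎

## C Local rules

### C.1 From weights to lists of colors

We now take the parameters of Theorem 2(b). Note that $M<(D+1)m\le m^2$.

Say that a neuron *prefers* color $c$ if $|w_c|^2>|\mathbf w|^2/2$. Let $\mathcal L_u$ be the set of colors that are preferred by at least $m$ neurons at site $u$. A neuron prefers at most one color, so $|\mathcal L_u|\le q$. The colors on which a window agrees are

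$$A_j=\bigcap_{u\in j+K}\mathcal L_u.$$

**Lemma 2.** *There is an $\varepsilon>0$, depending only on $D,r,P$ and $m$, such that $R_j<\varepsilon$ implies $A_j\ne\emptyset$.*

*Proof.* Let $\omega=1/(4\sqrt P)$ and $\eta=\omega/m$. Take $\varepsilon$ from Lemma 1 for width $(D+1)m-1$; this also covers smaller widths. Let $\mathbf e$ be the vector that the lemma provides. Call a color $c$ *large* if $|e_c|\ge\omega$. At least one color is large.

Suppose that $\gamma,\gamma'\in\Gamma$ differ at a large color $c$. Since $m$ is odd, $\pm\gamma_c/\gamma_c'$ are both $2m$-th roots of unity other than $1$. Therefore

$$d(\gamma\mathbf e,\gamma'\mathbf e)\ge2\omega\sin\frac{\pi}{2m}\ge2\eta.$$

So at any site of the window, $\gamma$ and $\gamma'$ are matched by different neurons.

Two large colors would thus require $m^2>M$ neurons. Hence exactly one color $c$ is large, and $|e_c|^2>15/16$. Each site of the window then has $m$ different neurons with

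$$|w_c|/|\mathbf w|>\sqrt{15}/4-\eta>1/\sqrt2.$$

This shows that $c\in A_j$. ∎

### C.2 Local lists can't always agree

We use Dold's theorem ([26]; see also [27, Section 6.2]):

*Let a nontrivial finite group act freely on finite simplicial complexes $X$ and $Y$. If $X$ is $n$-connected and $\dim Y\le n$, there is no continuous equivariant map from $X$ to $Y$.*

We also use the standard fact that the join of $q+1$ nonempty finite sets is $(q-1)$-connected [27].

**Lemma 3.** *Let $1\le q\le D$, and let $P>q$ be prime. Suppose that $\mathbb Z_P$ acts on each seed, preserving its distribution. Let $\mathcal L_u\subset\mathbb Z_P$ be sets of size at most $q$, each a function of the seeds within distance $t$ of $u$. Suppose that $\mathcal L_u(g\cdot\xi)=\mathcal L_u(\xi)+g$ almost surely. Let*

$$N=q(q+1)(t+r),\qquad S=\{0,\dots,N\}^q\times\{0\}^{D-q}.$$

*Then for every $v\in\mathbb Z^D$,*

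$$\Pr\big(A_j=\emptyset\text{ for some }j\in v+S\big)\ge P^{-(q+1)}.$$

*Proof.* By shifting coordinates, we can take $v=0$. Suppose that the probability is smaller than claimed.

**Recoloring regions separately.** For $y\in\mathbb R^D$, define

$$\alpha_i(y)=y_i/N\quad(i=1,\dots,q),\qquad \alpha_0(y)=1-\sum_{i=1}^q\alpha_i(y).$$

These functions sum to one, and each is $(q/N)$-Lipschitz. They are the barycentric coordinates of the simplex

$$\Sigma=\{y\in\mathbb R^q\times\{0\}^{D-q}:\ \alpha_i(y)\ge0\text{ for all }i\}.$$

For a site $u$, let $\iota(u)$ be the smallest $i$ that maximizes $\alpha_i(u)$. Then $\alpha_{\iota(u)}(u)\ge1/(q+1)$.

For $\mathbf g=(g_0,\dots,g_q)\in\mathbb Z_P^{q+1}$, define new seeds by

$$\xi^{\mathbf g}_u=g_{\iota(u)}\cdot\xi_u.$$

The seeds are independent, so each $\xi^{\mathbf g}$ has the same distribution as $\xi$. There are $P^{q+1}$ choices of $\mathbf g$. By a union bound, there is a realization $\xi$ for which $A_j(\xi^{\mathbf g})\ne\emptyset$ for all $j\in S$ and all $\mathbf g$. We can choose it so that the assumed symmetry also holds at every $\xi^{\mathbf g}$. Fix this realization.

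**Interpolating the lists.** Let $\pi_j^{\mathbf g}$ be the uniform probability vector on $A_j(\xi^{\mathbf g})$. For $y\in\Sigma$, set

$$\Phi_{\mathbf g}(y)=\sum_{j\in S}\psi_j(y)\,\pi^{\mathbf g}_j,\qquad \psi_j(y)=\prod_{i=1}^q\max(0,1-|y_i-j_i|).$$

This is a probability vector on $\mathbb Z_P$, and it is continuous in $y$.

The outputs $j$ with $\psi_j(y)>0$ lie in a cube of side $2$. Since $r\ge2$, their windows share a site $u$. So $\Phi_{\mathbf g}(y)$ is supported on $\mathcal L_u(\xi^{\mathbf g})$.

It follows that $\Phi_{\mathbf g}$ maps into the set $Y$ of probability vectors with at most $q$ nonzero entries. This set is a simplicial complex of dimension $q-1$. Cyclic shifts act freely on it: as $P$ is prime, a nonzero shift fixes only the uniform vector, which has $P>q$ nonzero entries.

**Gluing the simplices.** The value $\Phi_{\mathbf g}(y)$ depends only on seeds at distance less than $1+(r-1)+t=t+r$ from $y$. If $\alpha_i(y)=0$, every such site $u$ satisfies

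$$\alpha_i(u)<\frac{q(t+r)}N=\frac1{q+1}.$$

So $\iota(u)\ne i$ for all these sites, and $\Phi_{\mathbf g}(y)$ doesn't depend on $g_i$.

Let $X$ be the quotient of $\mathbb Z_P^{q+1}\times\Sigma$ that identifies $(\mathbf g,y)$ with $(\mathbf g',y)$ whenever $g_i=g_i'$ for all $i$ with $\alpha_i(y)>0$. We have just shown that the maps $\Phi_{\mathbf g}$ define a continuous map $\Phi:X\to Y$.

The space $X$ is the join of $q+1$ copies of $\mathbb Z_P$, so it is $(q-1)$-connected. The group $\mathbb Z_P$ acts freely on it by adding the same element $g$ to all the $g_i$. This applies $g$ to every seed, and so shifts every list by $g$. Thus $\Phi$ is equivariant, which contradicts Dold's theorem. ∎

### C.3 Proof of Theorem 2

Part (a) is Eq. (7) with $\theta=0$.

For part (b), the lists of Section C.1 produced by a color-blind rule of range $t$ satisfy the assumptions of Lemma 3. By Lemmas 2 and 3, every translate of $S$ has

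$$\sum_{j\in v+S}\Pr(R_j\ge\varepsilon)\ge P^{-(q+1)}.$$

The sheet is tiled by translates of $S$, each with $(N+1)^q$ sites. So the expected fraction of outputs with $R_j\ge\varepsilon$ is at least

$$P^{-(q+1)}\big(q(q+1)(t+r)+1\big)^{-q}.$$

For $t\ge1$ and $q\le D$, this is at least $\kappa t^{-q}$ for a suitable $\kappa>0$. The argument only uses a box of side $O(t+r)$, so it also applies to finite sheets that are larger than such a box.

For part (c), let each seed contain a uniformly random color, on which $\mathbb Z_P$ acts by shifts. Apply the construction of Theorem 1(a) with $t_0=0$ and $p=t$. On each cube, use the network of Eq. (7) for the color stored at the cube's corner. This rule is color-blind, and $\rho=0$. ∎

## D Periodic networks

*Proof of Theorem 3.* Eq. (7) gives a network of width $m$ with zero risk. Theorem 1(b) then shows that $R_p^*(M)=0$ when $M\ge\mu(r,p)\,m$.

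Conversely, suppose that $R^*_p(M)=0$. Take a sequence of $p$-periodic networks of width $M$ whose risks tend to zero. The risk of such a network is the average of $p^D$ values $R_j$, so each $R_j$ tends to zero.

**Limiting directions.** Apply Lemma 1 to each of these $p^D$ outputs, with $\eta\to0$. Pass to a subsequence along which the same neurons have zero weights, all other directions converge, and the vectors provided by the lemma converge.

We obtain unit numbers $e_j\in\mathbb C$, which we extend $p$-periodically in $j$. They have the following property: for every $u\in j+K$ and every $m$-th root of unity $\gamma$, site $u$ has a neuron with limiting direction $\pm e^{\mathrm i\theta\cdot(u-j)}\gamma e_j$.

Define the phase

$$\phi_j=\arg e_j-\theta\cdot j\pmod{\pi/m}.$$

Since $m$ is odd, the angles $2\pi a/m$ run through all $m$ multiples of $\pi/m$ modulo $\pi$. So output $j$ requires $m$ neurons at site $u$, whose limiting lines have the angles

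$$\phi_j+\theta\cdot u+(\pi/m)\mathbb Z\pmod\pi.$$

Different phases require disjoint sets of lines at $u$. Hence the outputs $j\in u-K$ have at most $M/m$ different phases.

**The partition.** Partition $\mathbb Z^D$ according to the value of $\phi_j$. For $v\in p\mathbb Z^D$, we have $\phi_{j+v}=\phi_j-\theta\cdot v$. So the partition is invariant under $p\mathbb Z^D$.

If $v\ne0$, then $\theta\cdot v$ is not a multiple of $\pi/m$. So each part has at most one site in each class modulo $p$, and is finite.

Every cube of side $r$ has the form $u-K$, and so meets at most $M/m$ parts. By the definition of $\mu$, we get $M\ge\mu(r,p)\,m$. ∎

## E Overlapping receptive fields

The thresholds and exponents of Theorem 2 are unchanged when first-layer neurons read overlapping patches of odd side $k$. Let $B=\{0,\dots,k-1\}^D$, and take $K_1=-B$ and $K_2=\{0,\dots,2k-1\}^D$, so that $r=2k$.

We change the task in three ways. We use roots of unity of order $m'=mk^D$, which is odd. We draw $\delta$ from $\{0,k\}^D\setminus\{0\}$. Finally, we count the loss only at anchors.

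Pixel $u$ is read by the $Mk^D$ neurons at the sites $u+B$, and no neuron reads both pixels of a pair. So at an anchor the output again has the form (6), with $Mk^D$ weight vectors per pixel.

A convolutional network of width $m$ solves this task. It assigns the $m'$ directions of Eq. (7) to the $m'$ pairs of a neuron and a kernel offset. Its readout weights are $-1$ on $j+B$, and $+1$ on the rest of the window. This gives part (a), and Theorem 1(a) gives part (c).

For part (b), define $\mathcal L_u$ from the weight vectors on pixel $u$, with threshold $m'$. Then $|\mathcal L_u|\le\lfloor M/m\rfloor\le q$, and $Mk^D<(m')^2$. The proofs of Lemmas 1 and 2 apply to the pixels $j+\{0,k\}^D$. Now apply Lemma 3 with windows of side $2$ on each coset of $k\mathbb Z^D$, after grouping the seeds into blocks of side $k$. This gives the bound $\kappa t^{-q}$, with constants that also depend on $k$.
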